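\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\Pb}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathrm I}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\prob}{\stackrel{\text{\rm P}}{\rightarrow}}
\newcommand{\convdistr}{\stackrel{\text{\rm d}}{\rightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title[EIV model with unknown variance components]
{Exact consistency threshold and asymptotic normality in a heteroscedastic errors-in-variables model with unknown variance components}
\author{Claude}
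\date{Autonomous unpublished manuscript}

\begin{abstract}
The errors-in-variables model $AX\approx B$ with $m$ independent heteroscedastic rows is studied. Weighted total least squares requires all error covariances to be known up to one common factor. We determine how much of this knowledge is needed. For arbitrary convex prior information on second moments, the minimax error is governed by a distance between two convex sets, up to a factor $\sqrt{\log m}$ in that distance which cannot be removed. If the errors are uncorrelated, each column has its own unknown factor, $B$ is one column and the coefficients are nonzero, then the minimax rate is exactly $m/(\lambda\sigma_m)$. Here $\lambda$ is the least eigenvalue of the true Gram matrix of the inputs, and $\sigma_m$ is the least singular value of the table of relative variances. In particular, a slope can be estimated consistently without the variance ratio if, and only if, the relative ratios $r_i$ satisfy $\sum_i(r_i-r)^2=\infty$ for every $r$. We also construct a $\sqrt m$-asymptotically normal estimator and confidence ellipsoids which tolerate as many as $m$ unknown variance components.
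\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Consider a system $AX\approx B$ in which both matrices are measured with errors and the true input matrix $A_0$ is an unknown nonrandom parameter. For homoscedastic errors, the asymptotic theory of the total least squares estimator is developed in \cite{gl81,kutsa,shk}. For row-dependent covariance matrices one uses the element-wise weighted total least squares (EW-TLS) estimator. Kukush and Van Huffel \cite{kuhu} proved its consistency, and Tsaregorodtsev \cite{tsa} proved its asymptotic normality.

All these results assume that the covariances are known up to a single scalar. In applications one often knows the relative precision of the entries within a column, but not how the columns compare. For homoscedastic errors this is fatal: without the variance ratio, no estimator of a slope is consistent for all designs \cite{rei,gl83}.

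The known remedies bring in other information. They use an independent estimate of the covariance matrix \cite{amfu,qiu}, replicates or non-normality of the inputs \cite{ben,ngpo}, a design consisting of two different clusters \cite{kmv}, or many outputs \cite{anru}. Rigobon \cite{rig} identifies related models through heteroscedasticity, while keeping the variance of the common factor fixed across regimes. For an arbitrary design there is no such stability. Unbiased estimating equations for functional relationships with finitely many covariance parameters go back to Morton \cite{mor} and to Chan and Mak \cite{chma}. To our knowledge, that theory is local and takes identifiability as a hypothesis. In geodesy, algorithms for variance components in errors-in-variables (EIV) models are given in \cite{amiri,mah}, and Xu and Liu \cite{xuliu} found cases where the components are not estimable.

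We ask when $X$ can be estimated for \emph{every} design, and how accurately. There are three answers. Theorem~\ref{th:gen} treats arbitrary convex information on the covariances. Theorem~\ref{th:col} gives the exact rate and threshold when every column has an unknown factor. It shows that the heteroscedasticity allowed in \cite{kuhu,tsa} can replace the main assumption of those papers. Theorem~\ref{th:an} gives asymptotic normality even if the number of unknown variances is proportional to the sample size.

The proof of Theorem~\ref{th:gen} uses general ideas due to others: the modulus of continuity of Donoho and Liu \cite{doli}, tests between convex hypotheses \cite{june}, and Birg\'e's passage from tests to an estimator \cite{bir}.

Section~\ref{s:2} contains the model and the general criterion, and Section~\ref{s:3} deals with column factors. Asymptotic normality is stated in Section~\ref{s:4}, and confidence regions are built in Section~\ref{s:5}. Section~\ref{s:6} sums up. All proofs are collected in the Appendix.

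We write $\M$ for expectation, $|\cdot|$ for the Frobenius norm, $\succeq$ for the Loewner order and $\#$ for cardinality. A bold letter denotes an \emph{array} of $m$ matrices, $\mathbf N=(N_1,\dots,N_m)$. We put
\[
\langle\mathbf N,\mathbf N'\rangle=\sum_i\tr N_i^\top N_i',\qquad
\|\mathbf N\|^2=\langle\mathbf N,\mathbf N\rangle,\qquad
\overline{\mathbf N}=\frac1m\sum_iN_i .
\]
A fixed matrix multiplies an array termwise. The numbers $n$, $d$ and $K\ge1$ are fixed. The letter $C$ denotes sufficiently large constants, which may change from line to line. In Sections~\ref{s:2} and \ref{s:3} they depend only on $n,d,K$. Later they may also depend on $X_0$ and on the constants in the conditions.

\section{Observation model and a general criterion of estimability}\label{s:2}

\subsection{The model}
Let $A\in\R^{m\times n}$, $B\in\R^{m\times d}$ and $p=n+d$. Denote the rows of $[A,B]$ by $c_i^\top$ and the rows of $A_0$ by $a_{0i}^\top$. For $X\in\R^{n\times d}$ put
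\[
L=L(X)=\begin{bmatrix}\I_n\\X^\top\end{bmatrix},\qquad
Z=Z(X)=\begin{bmatrix}X\\-\I_d\end{bmatrix}.
\]
Let $L_0,Z_0$ correspond to the true value $X_0$. Then $L_0^\top Z=X-X_0$, and the observations are
\[
c_i=L_0a_{0i}+\tilde c_i,\qquad i=1,\dots,m.
\]
The following is assumed throughout.
\begin{enumerate}
\item[(i).] The pairs $(a_{0i},\tilde c_i)$ are independent, and $\M(\tilde c_i\mid a_{0i})=0$.
\end{enumerate}
In this section $a_{0i}$ may be either nonrandom or random. In later sections they are nonrandom. Write
\[
V_i=\M a_{0i}a_{0i}^\top,\qquad S_i=\cov(\tilde c_i),\qquad Y_i=c_ic_i^\top,\qquad \xi_i=Y_i-\M Y_i.
\]
Prior information is described by two known sets, which may depend on $m$. The first is a subset $\mathcal X$ of the ball $|X|\le K$. The second is a nonempty closed convex set $\mathcal K$ of pairs of arrays $(\mathbf V,\mathbf S)$, whose terms are positive semidefinite and have norm at most $K$.
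\begin{enumerate}
\item[(ii).] $X_0\in\mathcal X$, $(\mathbf V,\mathbf S)\in\mathcal K$, and $\M|a_{0i}|^4,\ \M|\tilde c_i|^4\le(p+2)K^2$.
\end{enumerate}
Let $\mathcal P(X_0)$ be the set of laws satisfying (i) and (ii). The moment bound admits centered Gaussian vectors with any covariances from $\mathcal K$. The set $\mathcal K$ can express a known covariance structure with one unknown factor, linear variance component models of any dimension, interval bounds, monotone or smooth drifts of variances, and lower bounds on the design.

\subsection{The criterion}
\begin{dfn}
For $X\in\mathcal X$, let
\[
\mathcal M(X)=\{L\mathbf VL^\top+\mathbf S:(\mathbf V,\mathbf S)\in\mathcal K\}.
\]
The \emph{separation} $\rho(X,X')$ is the distance, in the norm $\|\cdot\|$, between the compact convex sets $\mathcal M(X)$ and $\mathcal M(X')$.
\end{dfn}

Fix a maximal $m^{-1/2}$-separated subset $\mathcal N$ of $\mathcal X$.

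\begin{thm}\label{th:gen}
{\rm(a)} Suppose that $S_i\succeq K^{-1}\I_p$ on $\mathcal K$. For any $X,X'\in\mathcal X$ and any estimator, there is a law in $\mathcal P(X)$ or in $\mathcal P(X')$ under which the error is at least $|X-X'|/2$ with probability at least
\[
\tfrac14\exp\{-K^2\rho^2(X,X')/2\}.
\]
{\rm(b)} There is an estimator $\check X$ such that, for all $X_0\in\mathcal X$, $\Pb\in\mathcal P(X_0)$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:gen}
\Pb\bigl(|\check X-X_0|>\varepsilon+2m^{-1/2}\bigr)
\le C\sum_{X\in\mathcal N:\ |X-X_0|>\varepsilon}\exp\{-\rho^2(X_0,X)/C\}.
\end{equation}
\end{thm}

The dimension of $\mathcal K$ does not enter \eqref{eq:gen}. The two laws used in (a) are Gaussian, and conditioning on $A_0$ carries the bound over to nonrandom designs with normal errors. Indeed, suppose a set of designs has probability at least $1-\alpha$ under both laws. Then the bound, decreased by $\alpha$, holds for some design in this set.

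Put
\begin{align*}
\omega(X_0;t)&=\sup\{|X-X_0|:X\in\mathcal X,\ \rho(X_0,X)\le t\},\\
\rho_m(\varepsilon)&=\inf\{\rho(X,X'):X,X'\in\mathcal X,\ |X-X'|\ge\varepsilon\}.
\end{align*}
By part (a), an error of $\omega(X_0;1)/3$ cannot be avoided in the minimax sense.

\begin{cor}\label{cor:gen}
{\rm(a)} With probability at least $1-C/m$,
\[
|\check X-X_0|\le\omega(X_0;C\sqrt{\log m})+2m^{-1/2}.
\]
{\rm(b)} If $\rho(X_0,X)\ge\varkappa\sqrt m\,|X-X_0|$ on $\mathcal X$ for a fixed $\varkappa>0$, then $\check X-X_0=O_p(m^{-1/2})$.

\noindent{\rm(c)} A uniformly consistent estimator exists if $\rho_m(\varepsilon)/\sqrt{\log m}\to\infty$ for all $\varepsilon>0$. Under the hypothesis of Theorem~\ref{th:gen}(a), it exists only if $\rho_m(\varepsilon)\to\infty$ for all $\varepsilon>0$.
\end{cor}

The logarithm is of the correct order.

\begin{thm}\label{th:log}
Let $n=d=1$, $K=10$ and $\mathcal X=[0,1]$. There are sets $\mathcal K$, on which $S_i\succeq\I_2$, such that $\rho_m(\varepsilon)\ge\frac13\sqrt{\log m}$ for each $\varepsilon>0$ and all large $m$, and yet no estimator is uniformly consistent.
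\end{thm}

For linear covariance models, the next lemma bounds the separation from below for all designs at once.

\begin{lem}\label{l:sep}
Let $\mathcal L$ be a linear space of arrays of symmetric $p\times p$ matrices. Let $|X_0|\le K$, $X\in\R^{n\times d}$, $\lambda>0$ and $0<h\le1$. Suppose that
\begin{equation}\label{eq:h}
\|Z_0^\top\bD Z\|\ge h\|\bD Z\|,\qquad\bD\in\mathcal L.
\end{equation}
Then, for each $\bD\in\mathcal L$ and each symmetric array $\mathbf V$ with $\sum_iV_i\succeq\lambda\I_n$,
\begin{equation}\label{eq:sep}
|X-X_0|\le\frac{C\sqrt m}{h\lambda}\,\|L_0\mathbf V(X-X_0)+\bD Z\|.
\end{equation}
If, moreover, $X_0,X\in\mathcal X$, and $\mathbf S\in\mathcal L$ and $\sum_iV_i\succeq\lambda\I_n$ on $\mathcal K$, then
$\rho(X_0,X)\ge h\lambda|X-X_0|/(C\sqrt m)$.
\end{lem}

\section{Exact threshold for unknown column factors}\label{s:3}

From now on the design is nonrandom. Let $J\subset\{1,\dots,p\}$ be the set of noisy columns. We suppose that it contains all outputs and at least one input. Let $s_{ij}$ be known numbers, with $s_{ij}=0$ for $j\notin J$ and $K^{-1}\le s_{ij}\le K$ for $j\in J$.
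\begin{enumerate}
\item[(iii).] $S_i=S_i(\theta):=\diag(\theta_1s_{i1},\dots,\theta_ps_{ip})$, where all the $\theta_j$ are unknown.
\end{enumerate}
The EW-TLS estimator would require all the ratios $\theta_j/\theta_k$. Let $\mathcal E(X_0,\lambda)$ be the set of laws which satisfy (i), (iii) and
\[
|a_{0i}|\le K,\qquad\lambda_{\min}(A_0^\top A_0)\ge\lambda,\qquad\M|\tilde c_i|^4\le K.
\]
Denote the rows of $Z$ and $Z_0$ by $z_j^\top$ and $z_{0j}^\top$, and put $\tau=\min_{j\in J}|z_{0j}|$. Define $\sigma_m,\gamma_m\ge0$ by
\[
\sigma_m^2=\min_{|\eta|=1}\sum_{i=1}^m\Bigl(\sum_{j\in J}\eta_js_{ij}\Bigr)^2,\qquad
\gamma_m^2=\min_{|\eta|=1}\sum_{i=1}^m\Bigl|\sum_{j\in J}\eta_js_{ij}z_{0j}z_{0j}^\top\Bigr|^2,
\]
where $\eta\in\R^J$.

Let $\Pi$ be the orthogonal projector of $\R^m$ onto the span of $(1,\dots,1)^\top$ and the columns of the table $(s_{ij})$. It acts on arrays entry by entry. Define $(\tilde X,\tilde\theta)$ as a measurable point at which
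\begin{equation}\label{eq:obj}
\|(\Pi\mathbf Y-\mathbf S(\theta))Z(X)\|,\qquad X\in\R^{n\times d},\ \theta\in\R^p,
\end{equation}
is within $1$ of its infimum. This estimator uses neither $K$ nor $\lambda$.

\begin{thm}\label{th:col}
Let $|X_0|\le K$ and $\tau>0$.

{\rm(a)} Under every law in $\mathcal E(X_0,\lambda)$,
\[
\M\min\{1,|\tilde X-X_0|^2\}\le C\Bigl(\frac m{\tau\lambda\sigma_m}\Bigr)^2.
\]

{\rm(b)} Let $m\ge C$, $0<\lambda\le m/C$ and $0<t\le C^{-1}\min\{1,m/(\lambda\gamma_m)\}$. Then there is $X_1$ with $\tau t/C\le|X_1-X_0|\le Kt$ and the following property. For every estimator, there is a law in $\mathcal E(X_0,\lambda)$ or in $\mathcal E(X_1,\lambda)$ under which the error is at least $|X_1-X_0|/2$ with probability at least $1/3$.
\end{thm}

If $d=1$, then $\tau^2\sigma_m\le\gamma_m\le K^2\sigma_m$, and the two bounds match. In a small fixed neighborhood of $X_0$, the minimax error has the exact order $\min\{1,m/(\lambda\sigma_m)\}$. Uniformly consistent estimation is possible there if, and only if,
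\begin{equation}\label{eq:thr}
\lambda\sigma_m/m\to\infty.
\end{equation}
Typically $\sigma_m$ is of order $\sqrt m$. Then \eqref{eq:thr} becomes $\lambda_{\min}(A_0^\top A_0)/\sqrt m\to\infty$. This condition is already imposed in \cite{kuhu,tsa}, where the ratios $\theta_j/\theta_k$ are known.

There is also an exact criterion for pointwise consistency. Call a model with infinitely many rows \emph{regular} if (i) and (iii) hold, $\tau>0$, the sequences $|a_{0i}|$ and $\M|\tilde c_i|^4$ are bounded, and $\liminf m^{-1}\lambda_{\min}(A_0^\top A_0)>0$.

\begin{cor}\label{cor:kak}
Let $d=1$. An estimator which is consistent in all regular models exists if, and only if, no nontrivial linear combination of the sequences $(s_{ij})_{i\ge1}$, $j\in J$, is square summable. In this case $\tilde X$ is such an estimator.
\end{cor}

For $n=1$ the criterion reads $\sum_i(s_{i1}/s_{i2}-r)^2=\infty$ for every real $r$. For example, if $s_{i1}/s_{i2}=1+i^{-\alpha}$ with $\alpha>0$, then the slope is estimable precisely when $\alpha\le1/2$. So the variance ratio may be superfluous even when the covariance matrices converge, as they do in \cite{tsa}.

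\textit{Remark.} The condition $\tau>0$ cannot be dropped. Let $n=2$, $d=1$, and let $E$ be the $2\times2$ matrix of ones. Whatever the $s_{ij}$ are, the two choices
\begin{gather*}
X=(1,0)^\top,\quad V_i=E+\diag(0,s_{i2}),\quad\theta=(2,1,2),\\
X=(0,1)^\top,\quad V_i=E+\diag(s_{i1},0),\quad\theta=(1,2,2)
\end{gather*}
give the same array $\M\mathbf Y$.

\section{Asymptotic normality with many variance components}\label{s:4}

\subsection{The estimating function}
We replace (iii) by a general linear model. The value $X_0$ and the constants $\varkappa>0$, $0<\delta\le2$ are fixed.
\begin{enumerate}
\item[(iv).] $\mathbf S$ belongs to a known linear space $\mathcal L=\mathcal L_m$ of symmetric arrays.
\item[(v).] $\|Z_0^\top\bD Z_0\|\ge\varkappa\|\bD\|$ for all $\bD\in\mathcal L$.
\item[(vi).] $\M|\tilde c_i|^{4+2\delta}\le K$, all third moments of $\tilde c_i$ vanish, and $Z_0^\top S_iZ_0\succeq\varkappa\I_d$.
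\item[(vii).] $V_A:=m^{-1}A_0^\top A_0\succeq\varkappa\I_n$ and $m^{-1}\sum_i|a_{0i}|^4\le K$.
\end{enumerate}
Nothing is required to converge. Fit the covariances to the residuals by least squares,
\[
\hat{\mathbf S}(X)=\arg\min_{\bD\in\mathcal L}\|Z^\top(\mathbf Y-\bD)Z\|,
\]
for those $X$ at which the minimizer is unique. With $P_a=[\I_n,0]$, set
\begin{equation}\label{eq:F}
G(X)=\overline{\mathbf Y-\hat{\mathbf S}(X)},\qquad F(X)=P_aG(X)Z.
\end{equation}
If $d=1$ and each row has its own unknown scalar factor, then $F$ is the average of the functions $\tilde s$ used in \cite{tsa}. In general $\hat S_i$ need not be consistent. What matters is that $\hat{\mathbf S}(X)$ is linear in $\mathbf Y$ and that its bias is of second order in $X-X_0$.

\begin{dfn}
Given a preliminary estimator, $\hat X$ is the root of $F(X)=0$ nearest to it. If there is no unique nearest root, $\hat X$ is the preliminary estimator.
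\end{dfn}

For $H\in\R^{n\times d}$, let $\mathbf W(X,H)$ be the nonrandom symmetric array such that
\[
\tr H^\top F(X)=m^{-1}\langle\mathbf W(X,H),\mathbf Y\rangle
\]
identically in $\mathbf Y$. An explicit formula is given in \eqref{eq:W}. We require that no row dominates.
\begin{enumerate}
\item[(viii).] $\max_i|W_i(X_0,H)|=o(\sqrt m)$ for each $H$.
\end{enumerate}
A convenient sufficient condition is the following.
\begin{enumerate}
\item[(ix).] The rows are split into batches $g$ of arbitrary sizes, and $\mathcal L$ is the direct sum of spaces $\mathcal L_g$ of arrays vanishing outside $g$. Moreover, $\dim\mathcal L_g\le K$, and $\max_i|\Delta_i|^2\le K\|\bD\|^2/\#g$ for $\bD\in\mathcal L_g$.
\end{enumerate}

\subsection{The limit theorem}
Put
\[
\Omega_m=m\cov(\vect F(X_0)),\qquad
\Gamma_m=(\I_d\otimes V_A^{-1})\,\Omega_m\,(\I_d\otimes V_A^{-1}).
\]

\begin{thm}\label{th:an}
Assume conditions {\rm(i)} and {\rm(iv)--(viii)}, and let the preliminary estimator be consistent. Then the eigenvalues of $\Gamma_m$ lie in $[C^{-1},C]$, and
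\[
\sqrt m\,\Gamma_m^{-1/2}\vect(\hat X-X_0)\convdistr N(0,\I_{nd}),\qquad\text{as }m\to\infty.
\]
Condition {\rm(viii)} follows from {\rm(v)} and {\rm(ix)}.
\end{thm}

In the model (iii), condition (v) means that $\gamma_m/\sqrt m$ is bounded away from zero. For any $d$ and $\tau>0$, Theorem~\ref{th:col}(b) shows that this is \emph{necessary} for $\sqrt m$-consistency uniformly near $X_0$. For identical rows it is a condition of the Anderson--Rubin type \cite{anru}.

We now give two models in which the preliminary estimator is supplied as well. Let $J$ and $s_{ij}$ be as in Section~\ref{s:3}, and let the rows be split into batches.
\begin{enumerate}
\item[(A)] Each batch $g$ has its own unknown column factors: $S_i=S_i(\theta^g)$ for $i\in g$. The Gram matrix of the vectors $(s_{ij})_{i\in g}$, $j\in J$, has least eigenvalue at least $\varkappa\,\#g$.
\item[(B)] Here $d=1$, and each batch has its own completely unknown covariance matrix $R^g$, in the sense that $(S_i)_{jk}=\sqrt{s_{ij}s_{ik}}\,R^g_{jk}$ for $i\in g$. The Gram matrix of the vectors $(\sqrt{s_{ij}s_{ik}})_{i\in g}$, $j\le k$ in $J$, has least eigenvalue at least $\varkappa\,\#g$. The signs of the coefficients are known: $z_jz_{0j}\ge0$ for all $X\in\mathcal X$ and $j\in J$.
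\end{enumerate}

\begin{cor}\label{cor:ex}
Consider model {\rm(A)} or {\rm(B)}, and let $\mathcal L$ be the corresponding linear space. Assume $\tau>0$, {\rm(i)}, {\rm(ii)}, {\rm(vi)} and {\rm(vii)}, where $\mathcal K$ is given by the constraints $\mathbf S\in\mathcal L$ and $\overline{\mathbf V}\succeq\varkappa\I_n$. Then {\rm(v)} and {\rm(ix)} hold with suitable constants, and $\check X-X_0=O_p(m^{-1/2})$. Hence Theorem~\ref{th:an} applies with the preliminary estimator $\check X$.
\end{cor}

In (A) a batch may consist of only $\#J$ rows. Then there are $m$ unknown variances, in addition to the $mn$ unknown entries of $A_0$.

\section{Construction of a confidence region for $X_0$}\label{s:5}

Individual terms $\tr W_iY_i$ are not centered, and in a small batch their means cannot be estimated consistently. However, their sum over a batch is centered. This suggests the following grouping. Each batch with at most $\sqrt m$ rows is one \emph{cell}, and each row of a larger batch is a separate cell.

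Let $H_1,\dots,H_{nd}$ be the standard basis of $\R^{n\times d}$, ordered as in $\vect$. For a cell $e$, define $\hat f_e\in\R^{nd}$ by
\[
(\hat f_e)_k=\sum_{i\in e}\tr\bigl[W_i(\hat X,H_k)\bigl(Y_i-\hat S_i(\hat X)\bigr)\bigr].
\]
Put $\hat V_A=P_aG(\hat X)P_a^\top$ and
\[
\hat\Gamma=(\I_d\otimes\hat V_A^{-1})\Bigl(\frac1m\sum_e\hat f_e\hat f_e^\top\Bigr)(\I_d\otimes\hat V_A^{-1}).
\]

\begin{lem}\label{l:sand}
Assume the conditions of Theorem~\ref{th:an} and {\rm(ix)}. Then $\hat V_A-V_A\prob0$ and $\hat\Gamma-\Gamma_m\prob0$.
\end{lem}

Consequently,
\[
m\,\vect(\hat X-X_0)^\top\hat\Gamma^{-1}\vect(\hat X-X_0)\convdistr\chi^2_{nd}.
\]
This gives an asymptotic confidence ellipsoid for $X_0$. Ellipsoids for $X_0u$ and other linear functionals are obtained in the same way.

\section{Conclusion}\label{s:6}

Knowledge of the error covariances up to one scalar is not necessary in a heteroscedastic EIV model. Under general convex information, estimability is decided by the separation $\rho$, up to an unavoidable logarithm. For unknown column factors and one output, the rate and the threshold are exact. Normal inference remains possible when the number of variance components is proportional to $m$.

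We do not claim that $\Gamma_m$ is the smallest possible covariance matrix. For $d>1$ the two bounds of Theorem~\ref{th:col} need not match, because several outputs can identify $X_0$ without any heteroscedasticity. The estimator $\check X$ involves a grid search, and a faster preliminary estimator would be useful.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{th:gen}}
(a) Take closest points $\mathbf M\in\mathcal M(X)$ and $\mathbf M'\in\mathcal M(X')$. Realize them by independent centered Gaussian $a_{0i}$ and $\tilde c_i$. These laws satisfy (ii), since a $N(0,S)$ vector has fourth moment $(\tr S)^2+2|S|^2$. The sum of the two Kullback--Leibler divergences between the laws of the data equals
\[
\frac12\sum_i\tr\bigl[(M_i-M_i')M_i'^{-1}(M_i-M_i')M_i^{-1}\bigr]\le\frac{K^2}2\rho^2(X,X').
\]
The two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$; see \cite[Lemma 2.6]{tsy}. Apply this to the test which picks the point nearer to the estimator.

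(b) Condition (ii) gives constants $\beta$ and $C_0$ such that $\M|c_i|^4\le\beta$ and, on $\mathcal K$,
\begin{equation}\label{eq:lip}
\|L(X)\mathbf VL(X)^\top-L(X')\mathbf VL(X')^\top\|\le C_0\sqrt m\,|X-X'|,\qquad X,X'\in\mathcal X.
\end{equation}
For each unordered pair of distinct points $X,X'\in\mathcal N$, fix closest points $\mathbf M,\mathbf M'$ as above. Let $\mathbf U=\mathbf M'-\mathbf M$, and let $\psi$ be truncation to $[-4\beta,4\beta]$. Define
\[
T(X,X')=\sum_i\psi(c_i^\top U_ic_i)-\tfrac12\langle\mathbf U,\mathbf M+\mathbf M'\rangle .
\]
Say that $X'$ \emph{beats} $X$ if $T(X,X')\ge0$. Since $T$ is antisymmetric, in each pair at least one point beats the other. Let $D(X)$ be the largest distance from $X$ to a point which beats it, or $0$ if there is none. Let $\check X$ be the first minimizer of $D$ in a fixed ordering of $\mathcal N$.

Choose $X_*\in\mathcal N$ with $|X_*-X_0|\le m^{-1/2}$. Consider a pair $(X_*,X')$ and write $\rho=\rho(X_*,X')=\|\mathbf U\|$. By convexity, $\langle\mathbf U,\mathbf N-\mathbf M\rangle\le0$ for every $\mathbf N\in\mathcal M(X_*)$. By \eqref{eq:lip}, $\M\mathbf Y$ is within $C_0$ of $\mathcal M(X_*)$. Hence $\langle\mathbf U,\M\mathbf Y-\mathbf M\rangle\le C_0\rho$. Furthermore,
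\[
|y-\psi(y)|\le\frac{y^2}{4\beta},\qquad\sum_i\M(c_i^\top U_ic_i)^2\le\beta\rho^2.
\]
Therefore, if $\rho\ge8C_0$,
\[
\M T(X_*,X')\le C_0\rho-\frac{\rho^2}2+\frac{\rho^2}4\le-\frac{\rho^2}8 .
\]
The summands of $T$ are independent and bounded by $4\beta$, and their variances add up to at most $\beta\rho^2$. Bernstein's inequality gives
\[
\Pb(X'\text{ beats }X_*)\le Ce^{-\rho^2/C}.
\]
For $\rho<8C_0$ this bound is trivial. By \eqref{eq:lip}, $\rho^2\ge\frac12\rho^2(X_0,X')-C_0^2$.

Finally, $|\check X-X_*|\le\max\{D(\check X),D(X_*)\}=D(X_*)$. So, on the event in \eqref{eq:gen}, $X_*$ is beaten by some $X'$ with $|X'-X_0|>\varepsilon$. The union bound completes the proof.

\subsection*{Proof of Corollary \ref{cor:gen}}
A ball of radius $rm^{-1/2}$ contains at most $(2r+1)^{nd}$ points of $\mathcal N$. In particular, $\#\mathcal N\le Cm^{nd/2}$. Together with \eqref{eq:gen}, this gives (a) and the first statement of (c). The second statement of (c) follows from Theorem~\ref{th:gen}(a).

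For (b), take $\varepsilon=rm^{-1/2}$ with an integer $r$. The right side of \eqref{eq:gen} is at most $C\sum_{k\ge r}(2k+3)^{nd}e^{-\varkappa^2k^2/C}$. This does not depend on $m$ and tends to zero as $r\to\infty$.

\subsection*{Proof of Theorem \ref{th:log}}
Let $m$ be large, $N=\lfloor m^{1/10}\rfloor$ and $\ell=\lfloor\log m\rfloor$. Split the rows into groups $I_0,\dots,I_N$, each of size at least $m/(2N)$. For $1\le g\le N$, choose $B_g\subset I_g$ of size $\ell$, and put $x_g=g/N$,
\begin{gather*}
V_i^g=1+1_{I_g}(i),\qquad M_i^g=\diag(5+1_{B_g}(i),\,5),\\
S_i^g=M_i^g-V_i^gL(x_g)L(x_g)^\top\succeq\I_2.
\end{gather*}
Let $\mathcal K$ be the convex hull of the pairs $(\mathbf V^g,\mathbf S^g)$. An element of $\mathcal M(x)$ is then specified by a probability vector $\pi$. On $B_g$ its $(1,1)$ entry is $5+\pi_g$. Its $(1,2)$ and $(2,2)$ entries are constant on each group. Their values on $I_g$ exceed those on $I_0$ by $\pi_g(x-x_g)$ and $\pi_g(x^2-x_g^2)$, respectively.

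Suppose that $|x-x'|\ge2/N$ and that the elements given by $(x,\pi)$ and $(x',\pi')$ are within $\sqrt\ell/2$ of each other. Put $\epsilon=\sqrt{2N\ell/m}$. Then, for every $g$, we have $|\pi_g-\pi_g'|\le1/2$ and
\[
|\pi_g(x-x_g)-\pi_g'(x'-x_g)|\le\epsilon,\qquad
|\pi_g(x^2-x_g^2)-\pi_g'(x'^2-x_g^2)|\le\epsilon.
\]
Subtract $x'+x_g$ times the first difference from the second. This gives $\pi_g|x-x_g|\,|x-x'|\le3\epsilon$. Thus the indices with $|x-x_g|\ge1/(2N)$ have total $\pi$-mass at most $3N^3\epsilon=o(1)$. At most one index $g$ remains, and $\pi_g=1-o(1)$ for it. The same argument for $x'$ shows that $\pi'_g=o(1)$. This is a contradiction, so $\rho_m(2/N)\ge\sqrt\ell/2\ge\frac13\sqrt{\log m}$.

Now let $\Pb_g\in\mathcal P(x_g)$ be the Gaussian law with covariance array $\mathbf M^g$. Let $\Pb_0$ have independent $N(0,5\I_2)$ rows. Under $\Pb_0$, the ratios $d\Pb_g/d\Pb_0$ are independent. Each has mean $1$ and second moment $(24/25)^{-\ell/2}\le m^{0.03}=o(N)$. Hence the average of $\Pb_g$ over $x_g\le1/3$ and the average over $x_g\ge2/3$ both approach $\Pb_0$ in total variation. Every estimator therefore has error at least $1/6$ with probability at least $1/2-o(1)$ under some $\Pb_g$.

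\subsection*{Proof of Lemma \ref{l:sep}}
Let $\mathbf E=L_0\mathbf V(X-X_0)+\bD Z$. Since $Z_0^\top L_0=0$, we have $Z_0^\top\mathbf E=Z_0^\top\bD Z$. Then \eqref{eq:h} gives $\|\bD Z\|\le|Z_0|\,\|\mathbf E\|/h$. Hence
\[
\lambda|X-X_0|\le\Bigl|\sum_iV_i(X-X_0)\Bigr|\le\sqrt m\,\|L_0\mathbf V(X-X_0)\|\le\sqrt m\,\bigl(1+|Z_0|/h\bigr)\|\mathbf E\|.
\]
This is \eqref{eq:sep}. For the last claim, let $\mathbf M\in\mathcal M(X_0)$ and $\mathbf M'\in\mathcal M(X)$. Since $L^\top Z=0$, the array $(\mathbf M-\mathbf M')Z$ has the form $\mathbf E$. Its norm is at most $C\|\mathbf M-\mathbf M'\|$.

\subsection*{Proof of Theorem \ref{th:col}}
(a) We may assume $\sigma_m>0$. For $\bD=\mathbf S(\eta)$ we have $Z_0^\top\Delta_iZ=\sum_{j\in J}s_{ij}\eta_jz_{0j}z_j^\top$. Apply the definition of $\sigma_m$ to each entry of this matrix:
\begin{equation}\label{eq:colh}
\|Z_0^\top\bD Z\|^2\ge\sigma_m^2\tau^2\sum_{j\in J}\eta_j^2|z_j|^2\ge\frac{\sigma_m^2\tau^2}{K^2m}\|\bD Z\|^2.
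\end{equation}
Thus \eqref{eq:h} holds for every $X$, with $h=\tau\sigma_m/(K\sqrt m)\le1$.

By the choice of $\Pi$,
\[
\Pi\mathbf Y=L_0(\Pi\mathbf V)L_0^\top+\mathbf S(\theta)+\Pi\bxi,\qquad\sum_i(\Pi\mathbf V)_i=A_0^\top A_0.
\]
Put $\zeta=\|\Pi\bxi\|$. By independence, $\M\zeta^2=\sum_i\Pi_{ii}\M|\xi_i|^2\le C$, because $\tr\Pi\le p+1$. At the true parameters, \eqref{eq:obj} is at most $|Z_0|\zeta$. Therefore
\[
\|L_0(\Pi\mathbf V)(\tilde X-X_0)+\mathbf S(\theta-\tilde\theta)Z(\tilde X)\|\le1+\zeta\bigl(2|Z_0|+|\tilde X-X_0|\bigr).
\]
Now \eqref{eq:sep}, applied to the array $\Pi\mathbf V$, yields
\[
\frac{|\tilde X-X_0|}{1+|\tilde X-X_0|}\le\frac{Cm}{\tau\lambda\sigma_m}(1+\zeta).
\]
Square this and take expectations.

(b) \emph{Step 1: two sets of parameters.} Let $J_a=J\cap\{1,\dots,n\}$. There is a unit vector $\eta\in\R^J$, with restriction $\eta_a$ to $J_a$, such that
\begin{equation}\label{eq:eta}
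|\eta_a|\ge1/C,\qquad\|\mathbf N\|\le C\gamma_m,\qquad\text{where }N_i=\sum_{j\in J}\eta_js_{ij}z_{0j}z_{0j}^\top.
\end{equation}
Indeed, take a minimizer in the definition of $\gamma_m$. If its part $\eta_a$ is smaller than a suitable constant, the output terms dominate and $\gamma_m\ge\sqrt m/(2K)$. In that case any coordinate vector with index in $J_a$ satisfies \eqref{eq:eta}.

Obtain $X_1$ by multiplying row $j$ of $X_0$ by $1+t\eta_j$, for each $j\in J_a$. The stated bounds on $|X_1-X_0|$ follow. Let $\theta_*>0$ be a small constant, chosen below, and let $v=4K\lambda/m$. We may assume that $t\le1/2$ and that $v/\theta_*$ is as small as needed. Set $t_0=0$ and $t_1=t$. Under hypothesis $k\in\{0,1\}$, the coefficient matrix is $X_k$, and
\begin{gather*}
a_{0ij}=\pm\sqrt{\frac{vs_{ij}}{1+t_k\eta_j}},\qquad\theta_j=\theta_*+v-\frac v{1+t_k\eta_j}\qquad(j\in J_a),\\
a_{0ij}=\pm\sqrt v\quad(j\notin J),\qquad\theta_j=\theta_*+vt_k\eta_j\quad(j>n).
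\end{gather*}
The signs are independent and fair. They serve as a prior on nonrandom designs. We have $|a_{0i}|\le K$. The diagonal entries of $A_0^\top A_0$ are at least $8\lambda/3$. The other entries are centered, with variances at most $C\lambda^2/m$. So $A_0^\top A_0\succeq\lambda\I_n$ with prior probability at least $1-C/m$.

\emph{Step 2: the error laws.} Let $\nu$ be the uniform law on the cube $[-\sqrt3,\sqrt3]^J$. For a vector $\mu$ and a symmetric matrix $M$, there is a unique polynomial $f_{\mu,M}$ of degree at most two such that
\[
\int(1,\,u,\,uu^\top)f_{\mu,M}(u)\,\nu(du)=(1,\,\mu,\,M).
\]
It is affine in $(\mu,M)$, and $f_{0,\I}=1$. So $f_{\mu,M}\ge1/2$ on the cube when $(\mu,M)$ is close to $(0,\I)$.

Let $a_i^\circ$ be $a_{0i}$ with the coordinates in $J_a$ replaced by zeros. This vector is observed, and $L(X_0)a_i^\circ=L(X_1)a_i^\circ$. With $D_i=\diag(\sqrt{\theta_*s_{ij}},\,j\in J)$, put
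\[
u_i=D_i^{-1}(c_i-L_0a_i^\circ)_J,\qquad\mu_i=D_i^{-1}\bigl(L(X_k)(a_{0i}-a_i^\circ)\bigr)_J .
\]
Given the design, let the $u_i$ be independent, with $\nu$-densities
\[
f_{\mu_i,\ \mu_i\mu_i^\top+\diag(\theta_j/\theta_*)}.
\]
These are positive when $v/\theta_*$ is small. The errors $(\tilde c_i)_J=D_i(u_i-\mu_i)$ are centered and satisfy (iii). Also $|\tilde c_i|\le C\sqrt{\theta_*}$, and we choose $\theta_*$ to make this at most $1$. Thus every design with $A_0^\top A_0\succeq\lambda\I_n$ yields a law in $\mathcal E(X_k,\lambda)$.

\emph{Step 3: the mixtures.} Average over the signs. The data are equivalent to the independent pairs $(a_i^\circ,u_i)$, and the law of $a_i^\circ$ does not depend on $k$. Since $f$ is affine, $u_i$ is independent of $a_i^\circ$ and has density $f_{0,M_i^k}$, where $M_i^k$ is its second moment matrix. In $D_iM_i^kD_i$, the input block is $(\theta_*+v)\diag(s_{ij})$, and the input--output block has rows $vs_{ij}z_{0j}^\top$. Neither depends on $k$. The output blocks differ by $vtN_i$.

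Bound each Kullback--Leibler divergence by the $\chi^2$ divergence. The divergence between the two mixtures is then at most
\begin{equation}\label{eq:kl}
2\sum_i\int\bigl(f_{0,M_i^1}-f_{0,M_i^0}\bigr)^2d\nu\le Cv^2t^2\|\mathbf N\|^2\le C\Bigl(\frac{t\lambda\gamma_m}m\Bigr)^2.
\end{equation}
By the restriction on $t$ and Pinsker's inequality, their total variation distance is at most $1/10$. So under one of the mixtures the error is at least $|X_1-X_0|/2$ with probability at least $9/20$. Discard the designs for which $A_0^\top A_0\succeq\lambda\I_n$ fails. For some remaining design, this probability is at least $9/20-C/m\ge1/3$.

\subsection*{Proof of Corollary \ref{cor:kak}}
The sequence $\sigma_m$ is nondecreasing. If it is bounded by $\sigma$, then the sets
\[
\Bigl\{\eta:\ |\eta|=1,\ \sum_{i\le m}\Bigl(\sum_{j\in J}\eta_js_{ij}\Bigr)^2\le\sigma^2\Bigr\}
\]
are nonempty, compact and decreasing, so they have a common point. Hence the criterion is equivalent to $\sigma_m\to\infty$. Its sufficiency follows from Theorem~\ref{th:col}(a), where $K$ may be enlarged.

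Conversely, let a unit vector $\eta$ give a square summable combination. Then $\eta_a\ne0$, because $s_{ip}\ge1/K$. Let all entries of $X_0$ equal $1$. Carry out the construction of Theorem~\ref{th:col}(b) for all $i\ge1$, with this $\eta$ and with fixed small $v$ and $t$. By the strong law of large numbers, almost every choice of signs gives a regular model under either hypothesis. An estimator consistent in all regular models would be consistent under both mixtures, by dominated convergence. But $X_1\ne X_0$, and the first inequality in \eqref{eq:kl} keeps the total variation distance below $1/10$ for all $m$. This is impossible.

\subsection*{Proof of Theorem \ref{th:an}}
\emph{Step 1: the operators.} Let $\Pi_{\mathcal L}$ be the orthogonal projector onto $\mathcal L$. On symmetric arrays, put $\mathcal T_X\mathbf N=Z^\top\mathbf NZ$, so that $\mathcal T_X^*\mathbf U=Z\mathbf UZ^\top$. Let $\mathcal G_X$ be the restriction of $\Pi_{\mathcal L}\mathcal T_X^*\mathcal T_X$ to $\mathcal L$. These operators are polynomials in $X$, and the operator norms of their coefficients are bounded uniformly in $m$.

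By (v), there is a closed ball $\mathcal B$ around $X_0$, of radius independent of $m$, on which $\mathcal G_X\succeq\varkappa^2/4$. There
\[
\hat{\mathbf S}(X)=\mathcal R_X\mathbf Y,\qquad\mathcal R_X=\mathcal G_X^{-1}\Pi_{\mathcal L}\mathcal T_X^*\mathcal T_X .
\]
The operators $\mathcal G_X^{-1}$ and $\mathcal R_X$, and their derivatives of any fixed order, are bounded on $\mathcal B$ uniformly in $m$. Also $\mathcal R_X$ is the identity on $\mathcal L$. Let $\mathbf H_X$ be the constant array whose terms equal the symmetric part of $P_a^\top HZ^\top$. Then
\begin{equation}\label{eq:W}
\mathbf W(X,H)=(\mathrm{Id}-\mathcal R_X)^*\mathbf H_X=\mathbf H_X-ZZ^\top\bigl(\mathcal G_X^{-1}\Pi_{\mathcal L}\mathbf H_X\bigr)ZZ^\top .
\end{equation}
In particular, $\mathbf W\perp\mathcal L$ and $\|\mathbf W\|\le C\sqrt m\,|H|$.

Under (ix), all these operators act batch by batch. Let $|H|=1$. The array $\mathcal G_X^{-1}\Pi_{\mathcal L}\mathbf H_X$ and its partial derivatives belong to $\mathcal L$. Their restrictions to a batch $g$ have norm at most $C\sqrt{\#g}$. Hence (ix) gives
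\begin{equation}\label{eq:flat}
|W_i(X,H)|+|\partial_XW_i(X,H)|\le C,\qquad X\in\mathcal B,\quad i\le m.
\end{equation}
This implies (viii).

\emph{Step 2: expansion of $F$.} Since $\mathbf Y=L_0\mathbf VL_0^\top+\mathbf S+\bxi$ and $\mathcal R_X\mathbf S=\mathbf S$,
\begin{equation}\label{eq:exp}
\begin{aligned}
G(X)&=L_0V_AL_0^\top-Q(X)+\Xi(X),\\
F(X)&=V_A(X-X_0)+P_a\bigl(\Xi(X)-Q(X)\bigr)Z,
\end{aligned}
\end{equation}
where
\[
Q(X)=\overline{\mathcal R_X(L_0\mathbf VL_0^\top)},\qquad\Xi(X)=\overline{(\mathrm{Id}-\mathcal R_X)\bxi}.
\]
We have $\mathcal T_X(L_0\mathbf VL_0^\top)=(X-X_0)^\top\mathbf V(X-X_0)$. By (vii), $\|\mathbf V\|\le\sqrt{Km}$, and averaging has operator norm $m^{-1/2}$. Therefore, on $\mathcal B$,
\begin{equation}\label{eq:Q}
|Q(X)|\le C|X-X_0|^2,\qquad|\partial_XQ(X)|\le C|X-X_0|.
\end{equation}

Each entry of $\Xi(X)$, and of any fixed derivative of it, has the form $\langle\mathbf U,\bxi\rangle$ with nonrandom $\mathbf U$ and $\|\mathbf U\|\le Cm^{-1/2}$. The $\xi_i$ are independent and centered, and $\M|\xi_i|^2\le C(1+|a_{0i}|^2)\le C\sqrt m$. So each such entry has second moment at most $Cm^{-1/2}$. Sobolev's inequality $\sup_{\mathcal B}|f|^2\le C\sum_{|\alpha|\le nd}\int_{\mathcal B}|\partial^\alpha f|^2$ then gives
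\begin{equation}\label{eq:Xi}
\sup_{\mathcal B}\bigl(|\Xi|+|\partial_X\Xi|\bigr)=o_p(1).
\end{equation}

\emph{Step 3: the limit law of $F(X_0)$.} Fix $H$ with $|H|=1$, and write $W_i=W_i(X_0,H)$. From \eqref{eq:W} and $Z_0^\top L_0=0$ we obtain $L_0^\top W_iL_0=0$ and $2L_0^\top W_i=HZ_0^\top$. Thus $m\tr H^\top F(X_0)=\sum_i\varphi_i$, where
\begin{equation}\label{eq:phi}
\varphi_i=\tr W_i(Y_i-S_i)=a_{0i}^\top HZ_0^\top\tilde c_i+\tr W_i(\tilde c_i\tilde c_i^\top-S_i).
\end{equation}
These variables are independent and centered. By (vi), the two terms in \eqref{eq:phi} are uncorrelated. Hence
\[
\varkappa^2m\le\sum_ia_{0i}^\top HZ_0^\top S_iZ_0H^\top a_{0i}\le\sum_i\M\varphi_i^2\le C\sum_i\bigl(|a_{0i}|^2+|W_i|^2\bigr)\le Cm.
\]
So the eigenvalues of $\Omega_m$ and $\Gamma_m$ lie in $[C^{-1},C]$. By (vi)--(viii),
\[
\sum_i\M|\varphi_i|^{2+\delta}\le Cm\max_i\bigl(|a_{0i}|+|W_i|\bigr)^\delta=o(m^{1+\delta/2}).
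\]
Apply Lyapunov's theorem and the Cram\'er--Wold device along subsequences on which $\Omega_m$ converges. This gives
\begin{equation}\label{eq:clt}
\sqrt m\,\Omega_m^{-1/2}\vect F(X_0)\convdistr N(0,\I_{nd}).
\end{equation}

\emph{Step 4: the root.} Let $\Phi(X)=X-V_A^{-1}F(X)$. By \eqref{eq:exp}--\eqref{eq:Xi}, the derivative of $\Phi$ has norm at most $C|X-X_0|+o_p(1)$, uniformly on $\mathcal B$. By \eqref{eq:clt}, $\Phi(X_0)-X_0=O_p(m^{-1/2})$. Shrink $\mathcal B$ to a smaller fixed ball. Then, with probability tending to one, $\Phi$ is a $\frac12$-contraction of $\mathcal B$ into itself.

On this event $F$ has exactly one root in $\mathcal B$, at distance $O_p(m^{-1/2})$ from $X_0$. Since the preliminary estimator is consistent, this root equals $\hat X$ with probability tending to one. Finally, $\hat X-\Phi(X_0)=\Phi(\hat X)-\Phi(X_0)=o_p(m^{-1/2})$, that is,
\[
\hat X-X_0=-V_A^{-1}F(X_0)+o_p(m^{-1/2}).
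\]
Together with \eqref{eq:clt}, this proves the theorem.

\subsection*{Proof of Corollary \ref{cor:ex}}
In both models, $|\Delta_i|$ is comparable with the norm of the parameter of the batch containing $i$. This gives (ix).

In model (A), apply \eqref{eq:colh} to each batch and add the results. We get \eqref{eq:h} with $h\ge1/C$. The first inequality in \eqref{eq:colh}, taken at $X=X_0$, gives (v).

In model (B), let $\bD\in\mathcal L_g$ correspond to a symmetric matrix $R$. For $i\in g$,
\[
Z_0^\top\Delta_iZ=\frac12\sum_{j,k\in J}\sqrt{s_{ij}s_{ik}}\,R_{jk}\,(z_{0j}z_k+z_{0k}z_j).
\]
The two products in the parentheses have the same sign. So their sum is at least $\tau(|z_j|+|z_k|)$ in absolute value. By the condition on the Gram matrix,
\[
\|Z_0^\top\bD Z\|^2\ge\frac{\#g}C\sum_{j,k\in J}R_{jk}^2z_k^2\ge\frac1C\|\bD Z\|^2.
\]
Summation over the batches again gives \eqref{eq:h} and (v).

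In both cases Lemma~\ref{l:sep} yields $\rho(X_0,X)\ge\sqrt m\,|X-X_0|/C$ on $\mathcal X$. It remains to apply Corollary~\ref{cor:gen}(b).

\subsection*{Proof of Lemma \ref{l:sand}}
The claim about $\hat V_A$ follows from \eqref{eq:exp}--\eqref{eq:Xi}.

Let $f_e\in\R^{nd}$ have components $\sum_{i\in e}\varphi_i$, with $H=H_k$ in \eqref{eq:phi}. These vectors are independent and centered, and $m^{-1}\sum_e\M f_ef_e^\top=\Omega_m$. Put $w_e=\sum_{i\in e}(1+|a_{0i}|^2)$. By (vii), $\sum_ew_e\le Cm$. Since $\#e\le\sqrt m$, the Cauchy--Schwarz inequality gives $\max_ew_e\le Cm^{3/4}$. By the Marcinkiewicz--Zygmund inequality, $\M|f_e|^{2+\delta}\le Cw_e^{1+\delta/2}$. The von Bahr--Esseen inequality now yields
\[
\M\Bigl|\frac1m\sum_ef_ef_e^\top-\Omega_m\Bigr|^{1+\delta/2}\le Cm^{-\delta/8}\to0.
\]
It remains to show that $\sum_e|\hat f_e-f_e|^2=o_p(m)$. A component of $\hat f_e-f_e$ equals
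\begin{multline*}
\sum_{i\in e}\tr\bigl[(W_i(\hat X,H_k)-W_i(X_0,H_k))(Y_i-S_i)\bigr]\\
+\sum_{i\in e}\tr\bigl[W_i(\hat X,H_k)(S_i-\hat S_i(\hat X))\bigr].
\end{multline*}
By \eqref{eq:flat}, the squares of the first sums add up to at most
\[
C|\hat X-X_0|^2\sqrt m\sum_i(1+|c_i|^4)=O_p(\sqrt m).
\]
If $e$ is a whole batch $g$, the second sum vanishes, because $\mathbf W\perp\mathcal L_g$. For rows in large batches, use \eqref{eq:flat} and the identity
\[
\hat{\mathbf S}(\hat X)-\mathbf S=(\mathcal R_{\hat X}-\mathcal R_{X_0})\mathbf Y+\mathcal R_{X_0}\bxi .
\]
The first array on the right has squared norm at most $C|\hat X-X_0|^2\|\mathbf Y\|^2=O_p(1)$. Expand the second array in orthonormal bases of the spaces $\mathcal L_g$. Each coordinate has the form $\langle\mathbf U,Z_0^\top\bxi Z_0\rangle$ with $\|\mathbf U\|\le C$. Its second moment is bounded, since $Z_0^\top\xi_iZ_0=Z_0^\top(\tilde c_i\tilde c_i^\top-S_i)Z_0$. There are at most $\sqrt m$ large batches, so they carry at most $K\sqrt m$ coordinates. Their contribution is therefore $O_p(\sqrt m)$, and the lemma follows.

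\end{document}
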